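\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{Multi-Chord Augmentation of Weighted Graphs: Treewidth and the Trade-off Between Algebraic Connectivity and Network Coherence}
\author{Claude}
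\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Links added to a noisy consensus network should both speed up convergence and reduce steady-state disagreement. We determine, up to absolute constants, how severely these goals can conflict. Suppose that $k$ chords of conductance $w$ may be placed between any vertices of a connected weighted graph of treewidth at most $t$, and that $w$ is at least half the mean weighted degree. Call a design $(\alpha,\beta)$-optimal if its algebraic connectivity is within a factor $\alpha$, and its Kirchhoff index within a factor $\beta$, of the best value attainable with $k$ chords. We prove that such a design exists whenever $\alpha,\beta\ge C$ and $\alpha\beta\ge C\min\{t,k\}$, and that it need not exist when $\alpha\beta\le\min\{t,k\}/130$. The worst-case price of optimizing both criteria is therefore $\Theta(\sqrt{\min\{t,k\}})$, and it is bounded on a minor-closed class exactly when the class has bounded treewidth. If $w$ is at least half the largest weighted degree and $k$ is less than half the number of vertices, one star of $k$ chords is optimal within a factor $O(t^6)$ for all unitarily invariant norms of the Laplacian pseudoinverse at once. For cycles, this gives a constant-factor answer to the multi-chord problem with no restriction on heterogeneity. These are existence results; we make no claim about running time.
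\end{abstract}

\textbf{Keywords}: Consensus networks; edge augmentation; algebraic connectivity; network coherence; Kirchhoff index; Pareto front; treewidth.

\section{Introduction}
\label{sec:introduction}

Vehicle formations and sensor networks often run consensus over a sparse backbone such as a ring, a tree, or a narrow strip. A few extra links, which we call chords, can improve the backbone considerably. The designer must then spend one budget on two goals. Disagreement should decay quickly, which requires a large algebraic connectivity~\cite{Fiedler}. It should also stay small under persistent noise, which requires a small Kirchhoff index~\cite{Bamieh}.

Deng, Chang, and Yang~\cite{DCY} studied this two-objective problem for one chord on a weighted cycle. They showed that a resistance-balanced chord nearly attains the interlacing bound for algebraic connectivity when the conductances are bounded and have small discrepancy. They also observed that the two optimal chords can differ, explored the Pareto front numerically, and left multiple chords for future work. Their observation raises a question for every network and budget: \emph{how much must be given up in one criterion to be nearly optimal in the other?}

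Other work on augmentation treats one objective at a time. Convex relaxations go back to~\cite{GB,GBS}, and Kolla et al.~\cite{KMST} gave the first approximation guarantee for algebraic connectivity. For unweighted graphs, Yalamanchili and Bhaskara prove a constant-factor guarantee for algebraic connectivity with $O(k)$ edges~\cite{YB1}, and a guarantee with an additive term for the Kirchhoff index with $(2+\varepsilon)k$ edges~\cite{YB2}. P\'erez and Shen~\cite{PS} show that, on a long unweighted cycle, any fixed number of chords can asymptotically attain the interlacing bound for algebraic connectivity. Siami and Motee~\cite{SM} use interlacing to bound from below a whole family of spectral performance measures. None of these results determines the trade-off. The trade-off also disappears when the budget is doubled, since one can then take the union of two optimal designs. In facility location, the analogous $k$-center and $k$-median objectives are known to be incompatible~\cite{AS}.

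Our answer rests on three observations.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Conflict.} Coherence favors attaching weakly coupled parts of the network to a common hub. Speed may require spreading the attachments, because the hub becomes a bottleneck.
\item \emph{Compromise.} Each additional hub costs only one slow mode. It is therefore enough to find a fast design with few hubs.
\item \emph{Structure.} The attachments of a fastest design can be moved, with few exceptions and within the same budget, to a set built around one balanced separator. This is where treewidth enters.
\end{itemize}

We obtain the following results for a connected weighted graph with $n$ vertices and treewidth at most $t$, augmented by $k$ chords of conductance $w$ with unrestricted endpoints.
\begin{enumerate}[leftmargin=1.6em]
\item For every $w>0$, some design has algebraic connectivity within an absolute constant of the optimum $\lambda^\star$ and Kirchhoff index at most a constant times the sum of the interlacing bound, $n^2/w$, and $nt/\lambda^\star$ (Theorem~\ref{thm:main}).
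\item If $w$ is at least half the mean weighted degree, the worst-case Pareto front of approximation factors is the hyperbola $\alpha\beta=\min\{t,k\}$, up to absolute constants in $\alpha$ and $\beta$ (Theorem~\ref{thm:law}). Under this hypothesis, the conflict is bounded on a minor-closed class if and only if the class has bounded treewidth (Corollary~\ref{cor:minor}). For weaker chords it is unbounded even on trees (Proposition~\ref{prop:weak}).
\item If $w$ is at least half the largest weighted degree and $k<n/2$, one star is within a factor $O(t^6)$ of optimal for every unitarily invariant norm of the pseudoinverse (Theorem~\ref{thm:star}). This covers cycles with arbitrary conductances and the chord weight used in the experiments of~\cite{DCY}.
\end{enumerate}
Our factors compare the values of the objectives after augmentation. They do not compare the gains, which are the quantities normalized in~\cite{DCY}. We have not optimized the constants.

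\textbf{Organization.}
Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:resistance} and~\ref{sec:algconn} treat the Kirchhoff index and the algebraic connectivity, and Section~\ref{sec:pareto} combines them. Section~\ref{sec:examples} presents the extremal networks, and Section~\ref{sec:conclusion} lists open questions. Auxiliary lemmas are in Appendix~\ref{app:aux}, and the main-text statements are proved in Appendix~\ref{app:proofs}.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}

\subsection{Weighted graphs, grounded sets, and treewidth}

Let $G$ be a connected graph on a set $V$ of $n\ge2$ vertices, with edge conductances $c_{xy}>0$. Its Laplacian $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and energy
\[
\En(f):=f^\top Lf=\sum_{\{x,y\}}c_{xy}\bigl(f(x)-f(y)\bigr)^2 .
\]
The mean and largest weighted degrees are $\bar d$ and $d_{\max}$. We write $\|f\|$ for the Euclidean norm and $\Var(f):=\min_{z\in\mathbb R}\|f-z\|^2$. For nonnegative vertex weights $\nu$, put $\nu[f]:=\sum_x\nu(x)f(x)^2$. The principal submatrix on $\Omega\subseteq V$ is $L[\Omega]$, and a scalar in a matrix expression stands for that multiple of the identity. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$.

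For a nonempty \emph{grounded set} $S\subseteq V$, let $\tau_S$ be the least number such that $\|f\|^2\le\tau_S\En(f)$ for all $f$ vanishing on $S$, with $\tau_V:=0$. Put
\[
T_S:=\tr L[V\setminus S]^{-1}=\sum_x R(x,S),
\]
where the effective resistance $R(x,S)$ is the supremum of $f(x)^2/\En(f)$ over the same functions.

Throughout, $G$ has treewidth at most $t$, where $t\ge1$. That is, it has a tree decomposition with bags of size at most $t+1$. Trees have treewidth one and cycles have treewidth two. For any nonnegative vertex weights, some bag $X$ is a \emph{balanced separator}: every component of $G-X$ carries at most half the total weight~\cite{RS2}.

\subsection{Convergence time and network coherence}

A \emph{chord} is a pair of distinct vertices, joined with a given conductance $w>0$. For a multiset $F$ of chords, let
\[
L_F:=L+w\sum_{\{x,y\}\in F}(e_x-e_y)(e_x-e_y)^\top,\qquad \En_F(f):=f^\top L_Ff .
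\]
The two performance criteria are
\[
\tau(F):=\frac1{\lambda_1(L_F)}=\max_{f\text{ nonconstant}}\frac{\Var(f)}{\En_F(f)},
\qquad
T(F):=\tr L_F^\dagger .
\]
For the dynamics $\mathrm d\xi=-L_F\xi\,\mathrm ds+\mathrm d\mathbf W$ driven by standard Brownian motion, $\tau(F)$ is the decay time of the mean disagreement and $T(F)/(2n)$ is the first-order network coherence~\cite{Bamieh}. The Kirchhoff index is $nT(F)$.

\subsection{Problem statement: one budget for two objectives}

Fix a budget $k\ge1$. A \emph{design} is a multiset of at most $k$ chords. Let $\tau^\star$ and $T^\star$ be the minima of $\tau$ and $T$ over all designs. For every design, interlacing gives
\begin{equation}\label{eq:interlace}
\lambda_j\le\lambda_j(L_F)\le\lambda_{j+k},
\end{equation}
where $\lambda_i:=\infty$ for $i\ge n$. In terms of the \emph{spectral tail} $\Sigma:=\sum_{i>k}1/\lambda_i$, it follows that
\begin{equation}\label{eq:tail}
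\max\{\Sigma,\tau(F)\}\le T(F)\le\Sigma+k\,\tau(F).
\end{equation}

\begin{definition}
For $\alpha,\beta\ge1$, a design $F$ is \emph{$(\alpha,\beta)$-optimal} if $\tau(F)\le\alpha\tau^\star$ and $T(F)\le\beta T^\star$. The \emph{price} of the instance $(G,k,w)$ is the least $\alpha$ for which an $(\alpha,\alpha)$-optimal design exists.
\end{definition}

\begin{problem}\label{prob}
For which $(\alpha,\beta)$ is an $(\alpha,\beta)$-optimal design guaranteed to exist? On which classes of graphs is the price bounded independently of $n$, $k$, and the conductances?
\end{problem}

\begin{remark}[Repeated chords]
For $k<n$, forbidding repeated chords changes only the constants. Replace $r$ copies of $\{x,y\}$ by one copy and $\lfloor(r-1)/2\rfloor$ two-chord paths from $x$ to $y$, never using a midpoint twice. This uses at most $r$ chords and retains a quarter of their energy. Each pair now occurs at most three times, so keeping one copy of each gives a set $F'$ with $L_{F'}\succeq L_F/12$. If $G$ is unweighted and $w=1$, chords parallel to existing edges can also be dropped, at a further factor two. A similar rerouting appears in~\cite{YB1}.
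\end{remark}

\section{Effective Resistance and Kirchhoff Index}
\label{sec:resistance}

\subsection{From grounded sets to chords}

We say that $F$ \emph{ties} a set $H$ to a nonempty set $Y$ of \emph{hubs} if every vertex of $H\setminus Y$ is joined to a vertex of $Y$ by a chord of $F$.

\begin{lemma}[One hub imitates the ground]\label{lem:hub}
If $\sigma>0$ and $\tau_S\le\sigma$, then there is a multiset $F$ of at most $|S|-1+n/(w\sigma)$ chords that ties $S$ to a single hub and satisfies $\tau(F)\le9\sigma$.
\end{lemma}

\begin{lemma}[Each hub costs one mode]\label{lem:trace}
If $F$ ties a nonempty set $H$ to $Y$, then
\[
T(F)\le T_H+\frac nw+|Y|\,\tau(F).
\]
\end{lemma}

The single-hub case of Lemma~\ref{lem:trace} is essentially \cite[Lemma~3.3]{YB2}.

\subsection{An anchor set that matches the spectral tail}

The next theorem provides a set of about $k$ vertices, called \emph{anchors}, that we would like to tie to few hubs. Treewidth plays no role in it.

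\begin{theorem}[Anchors]\label{thm:anchor}
Let $\mu:=1+(\Sigma+n/w)/\tau^\star$. There is a nonempty set $H\subseteq V$ with
\[
\bigl||H|-k\bigr|\lesssim\mu,\qquad \tau_H\le\tau^\star,\qquad T_H\lesssim\mu\tau^\star .
\]
\end{theorem}

By Lemma~\ref{lem:trace}, a fast design can leave $O(\mu)$ anchors untied and still have $T(F)\lesssim\mu\tau^\star$. The difficulty is to make the design fast with only $k$ chords.

\section{Algebraic Connectivity}
\label{sec:algconn}

\subsection{Light and heavy anchors}

Fix a nonempty set $H$. For $v\in H$, let $h_v$ equal $1$ at $v$, vanish on $H\setminus\{v\}$, and satisfy $Lh_v=0$ outside $H$. Then $h_v\ge0$ and $\sum_vh_v=1$. Define
\begin{equation}\label{eq:bump}
\psi_v:=(6h_v-5)_+,\qquad m_v:=\|\psi_v\|^2,\qquad \kappa_v:=\En(h_v).
\end{equation}
Here $m_v$ measures the mass of the cluster around $v$, and $\kappa_v$ is its effective conductance to the other anchors. The functions $\psi_v$ have disjoint supports and values in $[0,1]$, so $\sum_vm_v\le n$. Informally, an anchor is light if $m_v/\kappa_v$ is small and heavy otherwise.

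\begin{lemma}[Releasing light anchors]\label{lem:light}
Let $\tau_H\le\sigma$, let $K\ge1$, and let $r\ge1$ be an integer. If at least $2r$ anchors satisfy $m_v\le K\sigma\kappa_v$, then some set $J\subset H$ of size $r$ satisfies $\tau_{H\setminus J}\le225K\sigma$.
\end{lemma}

\subsection{Relocating chords to a separator}

When nearly all anchors are heavy, nearly the whole budget is needed just to connect their clusters. A single hub may then be far too slow. The next theorem, which is the central step of the paper, handles this case by rewiring a fastest design.

\begin{theorem}[Relocation]\label{thm:relocate}
There is an absolute constant $K\ge1$ with the following property. Suppose that $\tau_H\le\tau^\star$, and let
\[
A_0:=\{v\in H:\ K\tau^\star\kappa_v<m_v\le w\tau^\star\},
\qquad
p:=\max\{1,\ |H\setminus A_0|,\ k-|A_0|\}.
\]
Then some design $F$ with $\tau(F)\lesssim\tau^\star$ ties $H$ to a set $Y$ with $|Y|\lesssim p+t$.
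\end{theorem}

\subsection{One star for the whole spectrum}

When $t$ is bounded and the chords are strong, one hub suffices, and the interlacing bound \eqref{eq:interlace} has a converse at all indices simultaneously.

\begin{theorem}[Converse to interlacing]\label{thm:star}
Suppose that $w\ge d_{\max}/2$ and $k<n/2$. There is a star $F$ of $k$ distinct chords such that
\begin{equation}\label{eq:star}
\lambda_j(L_F)\ge\frac{c}{t^6}\,\lambda_{k+\lceil j/2\rceil},\qquad 1\le j\le n-1 .
\end{equation}
Consequently, $\|L_F^\dagger\|\le Ct^6\|L_{F'}^\dagger\|$ for every design $F'$ and every unitarily invariant matrix norm.
\end{theorem}

\begin{remark}[Weighted cycles]
On a cycle, the hypothesis on $w$ holds whenever $w$ is at least the largest conductance. The model of~\cite{DCY} also requires chords to join nonadjacent vertices. For $k\ge4$, a leaf of the star that neighbors the hub on the cycle can be reattached to a leaf that neighbors neither of them. This loses at most a factor five in the Loewner order, so Theorem~\ref{thm:star} persists. For $k\le3$, \eqref{eq:tail} shows that the fastest admissible design is within a factor four of the best admissible coherence. Thus, for $k<n/2$, the price in that model is bounded by an absolute constant, however heterogeneous the cycle is.
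\end{remark}

\section{The Worst-Case Pareto Front}
\label{sec:pareto}

Combining the preceding two sections gives a bound that needs no hypothesis on the conductances.

\begin{theorem}[Simultaneous design]\label{thm:main}
For every connected weighted graph of treewidth at most $t$, every $k\ge1$, and every $w>0$, there is a design $F$ with
\[
\tau(F)\le C_0\tau^\star,
\qquad
T(F)\le C_0\Bigl(\Sigma+\frac nw+t\,\tau^\star\Bigr).
\]
\end{theorem}

The term $n/w$ accounts for the resistance of the chords themselves. It is harmless when the chords are as strong as the existing links on average, and in that regime we can answer Problem~\ref{prob}.

\begin{theorem}[Trade-off law]\label{thm:law}
Let $t,k\ge1$ be integers and let $\alpha,\beta\ge1$. Consider the instances with treewidth at most $t$, budget $k$, and $w\ge\bar d/2$.
\begin{enumerate}
\item[\textnormal{(i)}] If $\alpha,\beta\ge C$ and $\alpha\beta\ge C\min\{t,k\}$, then every such instance has an $(\alpha,\beta)$-optimal design.
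\item[\textnormal{(ii)}] If $\alpha\beta\le\min\{t,k\}/130$, then some such instance has no $(\alpha,\beta)$-optimal design.
\end{enumerate}
In particular, the supremum of the price over these instances is $\Theta\bigl(\sqrt{\min\{t,k\}}\bigr)$.
\end{theorem}

\begin{corollary}[Minor-closed classes]\label{cor:minor}
Let $\mathcal C$ be a minor-closed class of graphs. The price is bounded over all instances with underlying graph in $\mathcal C$ and $w\ge\bar d/2$ if and only if $\mathcal C$ has bounded treewidth. There are arbitrarily large planar instances with $w\ge\bar d/2$ and price at least $c\sqrt{\log n}$.
\end{corollary}

\section{Extremal Networks}
\label{sec:examples}

\subsection{A well-connected core with weakly attached clusters}

Let $X$ be a connected graph on $N\ge2$ vertices with unit conductances. Let $k\ge N-1$ and $M\ge1$ be integers. Make each vertex of $X$ the first vertex of its own path on $k$ vertices. Add $k$ \emph{outer paths} on $NM$ vertices each, and join one end of each to $X$ by an edge of conductance $\varepsilon$. All path edges have conductance $w$. The resulting graph $G$ has $n=kN(1+M)$ vertices and the same treewidth as $X$. It is planar if $X$ is.

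Let $Q$ be the pseudoinverse of the Laplacian of $X$, let $\gamma:=\min_xQ_{xx}$, and let $\Lambda$ be the algebraic connectivity of $X$.

\begin{proposition}[Concentration versus spreading]\label{prop:gadget}
If $w$ is large enough and then $\varepsilon$ is small enough, we have $w\ge d_{\max}/2$, and every design $F$ satisfies
\[
\frac{\tau(F)}{\tau^\star}>\frac{N\gamma\Lambda}{13M}
\qquad\text{or}\qquad
\frac{T(F)}{T^\star}>\frac{MN\gamma}{9\tr Q}.
\]
\end{proposition}

Taking $X$ complete gives Theorem~\ref{thm:law}(ii). Taking $X$ to be a square grid gives the planar instances of Corollary~\ref{cor:minor}.

\subsection{Weak chords}

The hypothesis on $w$ in Theorem~\ref{thm:law} cannot simply be omitted.

\begin{proposition}\label{prop:weak}
For every integer $s\ge1$ there is a weighted tree whose price, with $k=s^3$ and $w=1$, is at least $s/3$.
\end{proposition}

\section{Conclusion}
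\label{sec:conclusion}

For chords with $w\ge\bar d/2$, the worst-case conflict between convergence rate and coherence is determined, up to constants, by the smaller of the treewidth and the budget. On rings, trees, and other backbones of bounded treewidth, one design serves both goals up to a constant factor. On planar networks this already fails, and on general networks the loss can be of order $\sqrt k$.

Several questions remain. Theorem~\ref{thm:relocate} starts from a fastest design, and we have not studied how efficiently the compromise can be computed. We do not know the right power of $t$ in Theorem~\ref{thm:star}, the largest price of a planar instance on $n$ vertices, or the sharp law for weak chords.

\appendix

\section{Auxiliary results for Sections~\ref{sec:resistance} and~\ref{sec:algconn}}
\label{app:aux}

\subsection{Energy estimates}

The first lemma collects standard facts. Part (ii) is the ground-state identity.

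\begin{lemma}\label{lem:basic}
The following hold for $\En$, and likewise for every $\En_F$.
\begin{enumerate}
\item[\textnormal{(i)}] If the functions $f_i$ have disjoint supports, then $\En(\sum_if_i)\le2\sum_i\En(f_i)$.
\item[\textnormal{(ii)}] For all $\eta,f\in\mathbb R^V$,
\begin{equation}\label{eq:ground}
\En(\eta f)=\sum_{\{x,y\}}c_{xy}\eta(x)\eta(y)\bigl(f(x)-f(y)\bigr)^2+\sum_x\eta(x)(L\eta)(x)f(x)^2 .
\end{equation}
Moreover, for a constant $z$, we have $L(\eta-z)_+\le L\eta$ wherever $\eta>z$.
\item[\textnormal{(iii)}] Let $q>0$ and $S\ne\emptyset$. Define the \emph{equilibrium potential} $u$ by $u=1$ on $S$ and $(L+q)u=0$ elsewhere. Then $0<u\le1$, and the \emph{equilibrium measure} $\nu:=(L+q)u$ is nonnegative and supported on $S$. It satisfies
\[
\frac{qn}{1+q\tau_S}\le\nu(V)\le qn,
\qquad
\nu[f]\le\En(f)+q\|f\|^2\quad\text{for all }f .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
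Part (i) holds because an edge meets at most two supports. For \eqref{eq:ground}, sum the identity
\[
(\eta_xf_x-\eta_yf_y)^2=\eta_x\eta_y(f_x-f_y)^2+(\eta_x-\eta_y)(\eta_xf_x^2-\eta_yf_y^2)
\]
over the edges with weights $c_{xy}$. The last claim of (ii) follows from $(\eta-z)_+\ge\eta-z$.

In (iii), the maximum principle gives $0<u\le1$, and hence $\nu\ge0$. We have $\nu(V)=q\sum_xu(x)\le qn$ and also $\nu(V)=\nu^\top u=\En(u)+q\|u\|^2$. Since $1-u$ vanishes on $S$,
\[
\sqrt n\le\|u\|+\sqrt{\tau_S\En(u)}\le\sqrt{(q^{-1}+\tau_S)\,\nu(V)} .
\]
Finally, \eqref{eq:ground} applied to the product $u\cdot(f/u)$ gives $\En(f)+q\|f\|^2\ge\sum_x\nu(x)f(x)^2/u(x)=\nu[f]$.
\end{proof}

For an anchor $v\in H$, put $\eta_{v,j}:=(6h_v-j)_+$. We use three cutoffs,
\[
\psi_v=\eta_{v,5},\qquad \chi_v:=\eta_{v,4}-\eta_{v,5},\qquad \widetilde\chi_v:=\eta_{v,3}-\eta_{v,4},
\]
whose supports are, respectively,
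\[
I_v:=\{h_v>5/6\}\ \subseteq\ B_v:=\{h_v>2/3\}\ \subseteq\ U_v:=\{h_v>1/2\}.
\]
The sets $U_v$ are disjoint and $U_v\cap H=\{v\}$. The cutoffs take values in $[0,1]$ and equal $1$ at $v$. In addition, $\chi_v=1$ on $I_v$ and $\widetilde\chi_v=1$ on $B_v$. Each cutoff is a $6$-Lipschitz function of $h_v$, so its energy is at most $36\kappa_v$.

\begin{lemma}[Localization]\label{lem:local}
Let $A\subseteq H$, let $\zeta_v\in\{\psi_v,\chi_v,\widetilde\chi_v\}$, and let $f\in\mathbb R^V$. Put $\xi_v:=\zeta_v\cdot(f-f(v))$ and $\xi:=\sum_{v\in A}\xi_v$. Then
\[
\sum_{v\in A}\En(\xi_v)\le25\En(f),\qquad \En(\xi)\le50\En(f),\qquad \|\xi\|^2\le50\tau_H\En(f).
\]
In particular,
\begin{equation}\label{eq:mass}
\sum_{v\in H}m_vf(v)^2\le2\|f\|^2+100\tau_H\En(f).
\end{equation}
\end{lemma}

\begin{proof}
Let $\En_v(f)$ be the energy of $f$ on the edges inside $U_v$, so that $\sum_v\En_v(f)\le\En(f)$. For $j\in\{3,4,5\}$, Lemma~\ref{lem:basic}(ii) gives $\eta_{v,j}L\eta_{v,j}\le0$ away from $v$. Since $f-f(v)$ vanishes at $v$, \eqref{eq:ground} yields
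\[
\En\bigl(\eta_{v,j}\cdot(f-f(v))\bigr)\le(6-j)^2\En_v(f).
\]
Hence $\En(\xi_v)\le25\En_v(f)$. The next two bounds follow from Lemma~\ref{lem:basic}(i) and from $\xi|_H=0$. For \eqref{eq:mass}, take $A=H$ and $\zeta_v=\psi_v$, and write $\sum_vf(v)\psi_v=f\sum_v\psi_v-\xi$.
\end{proof}

\subsection{Selecting grounded vertices}

The next lemma is a form of restricted invertibility. Its proof is the barrier method of Batson, Spielman, and Srivastava~\cite{BSS,SS}.

\begin{lemma}\label{lem:barrier}
Let $\Omega\subseteq V$, $q>0$, and $M:=q\tr(L[\Omega]+q)^{-1}$. There is $P\subseteq\Omega$ with $|P|\le4M$ and $L[\Omega\setminus P]\succeq q$.
\end{lemma}

\begin{proof}
Assume $\Omega\ne\emptyset$, and put $\delta:=q/(2M)$ and $z_j:=-q+j\delta$. We delete one index at a time, so that the matrix $L_j$ remaining after $j$ deletions satisfies $L_j\succ z_j$ and $\tr(L_j-z_j)^{-1}\le1/(2\delta)$. This holds for $j=0$, and it implies $L_j\succeq z_j+2\delta$.

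Let $R:=(L_j-z_j)^{-1}$ and $R':=(L_j-z_{j+1})^{-1}$. These matrices commute and $R\preceq R'\preceq2R$. Thus $\tr R'\le1/\delta$ and
\[
\tr R'-\tr R=\delta\tr(RR')\le\delta\tr(R'^2).
\]
By the Schur complement formula, deleting the index $v$ from $L_j-z_{j+1}$ lowers the trace of its inverse by $(R'^2)_{vv}/R'_{vv}$. For some $v$ this is at least $\tr(R'^2)/\tr R'\ge\delta\tr(R'^2)$, which restores the invariant. After $j=\lfloor4M\rfloor$ deletions we have $z_j+2\delta\ge q$. If the indices run out earlier, take $P=\Omega$.
\end{proof}

Lemma~\ref{lem:barrier} spends several vertices on each slow mode, which an exact budget does not allow. We therefore first extract the modes that one vertex can control.

\begin{lemma}[Extraction]\label{lem:extract}
Let $q>0$ and $0<\theta<1$. There are sets $A,\Omega\subseteq V$ and $a:=|A|$ nonzero functions $\varphi_1,\dots,\varphi_a$, with disjoint supports outside $\Omega$, such that:
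\begin{enumerate}
\item[\textnormal{(i)}] $\En(\varphi_i)\le(2q/\theta)\|\varphi_i\|^2$ for all $i$;
\item[\textnormal{(ii)}] $R:=(L[\Omega]+q)^{-1}$ satisfies $q(R^2)_{vv}\le\theta R_{vv}$ for all $v\in\Omega$;
\item[\textnormal{(iii)}] if $P\subseteq\Omega$ and $L[\Omega\setminus P]\succeq q/32$, then $A\cup P\neq\emptyset$ and $\tau_{A\cup P}\lesssim1/(\theta^2q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $\Omega=V$ and $A=\emptyset$. Suppose that (ii) fails at $v$. Let $u:=Re_v/R_{vv}$, extended by zero outside $\Omega$. The matrix $R$ is entrywise nonnegative and $qR\one\le\one$. Therefore $u\ge0$ and
\[
\En(u)\le\frac1{R_{vv}},\qquad q\sum_xu(x)\le\frac1{R_{vv}},\qquad q\|u\|^2>\frac\theta{R_{vv}} .
\]
Let $\varphi:=(u-\theta/4)_+$. Since $\varphi^2\ge u^2-\theta u/2$ and $\En(\varphi)\le\En(u)$, the function $\varphi$ satisfies (i). Record $\varphi$, add $v$ to $A$, and remove $\supp\varphi$, which contains $v$, from $\Omega$. When this process stops, (i) and (ii) hold.

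For (iii), let $\eta$ be the equilibrium potential of $A$, with $\eta=0$ if $A=\emptyset$. By the maximum principle, $\eta$ dominates each function $u$ used above. Hence $\eta>\theta/4$ outside $\Omega$. Let $f$ vanish on $A\cup P$. Since $L\eta=-q\eta$ outside $A$, Lemma~\ref{lem:basic}(ii) gives
\[
\En(\eta f)+q\|\eta f\|^2\le\En(f),\qquad \En\bigl((\eta-\theta/4)_+f\bigr)\le\En(f).
\]
Put $\chi:=\min\{1,4\eta/\theta\}=(4/\theta)\bigl(\eta-(\eta-\theta/4)_+\bigr)$. Then $\En(\chi f)+q\|\chi f\|^2\lesssim\theta^{-2}\En(f)$. The function $(1-\chi)f$ is supported in $\Omega\setminus P$, so
\[
q\|(1-\chi)f\|^2\le32\En\bigl((1-\chi)f\bigr)\lesssim\theta^{-2}\En(f).
\]
Thus $q\|f\|^2\lesssim\theta^{-2}\En(f)$. This inequality fails for $f=\one$, so $A\cup P\ne\emptyset$.
\end{proof}

\begin{lemma}[Packing versus grounding]\label{lem:packing}
Let $q>0$ and $N:=k+1+256q\Sigma$. There are $a\ge0$ disjointly supported unit vectors of energy at most $128q$, and a nonempty set $S$, such that
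\[
a\le N,\qquad 2|S|\le a+N,\qquad \tau_S\le C_1/q,
\]
where $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:extract} with $\theta=1/64$. Let $\omega_0\le\omega_1\le\cdots$ be the eigenvalues of $L[\Omega]$. Put $y_j:=q/(\omega_j+q)$ and $M:=\sum_jy_j$. By Lemma~\ref{lem:basic}(i) and the min--max principle, the span of the $\varphi_i$ gives $\lambda_i\le256q$ for $i<a$. Adding the first $j+1$ eigenvectors of $L[\Omega]$ gives $\lambda_{a+j}\le2\max\{128q,\omega_j\}\le256(\omega_j+q)$. Hence
\[
a+M\le\sum_{i=0}^{n-1}\min\{1,256q/\lambda_i\}\le N .
\]
Summing Lemma~\ref{lem:extract}(ii) over $v$ gives $\sum_jy_j^2\le M/64$. Put $q':=q/32$. Considering $\omega_j\le q$ and $\omega_j>q$ separately, we find
\[
\sum_j\frac{q'}{\omega_j+q'}\le\sum_j\Bigl(4y_j^2+\frac{y_j}{16}\Bigr)\le\frac M8 .
\]
Lemma~\ref{lem:barrier} now gives $P$ with $|P|\le M/2$ and $L[\Omega\setminus P]\succeq q'$. The set $S:=A\cup P$ satisfies $2|S|\le2a+M\le a+N$, and Lemma~\ref{lem:extract}(iii) bounds $\tau_S$.
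\end{proof}

\begin{lemma}[Centers of small resistance]\label{lem:centers}
Let $\varphi_1,\dots,\varphi_a$ be disjointly supported unit vectors of energy at most $128q$, and put $Z:=\Sigma+(k+1-a)_+/q$. There is a nonempty set $H$ with
\[
0\le|H|-a\lesssim qZ,\qquad \tau_H\le1/q,\qquad T_H\lesssim Z .
\]
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the orthogonal complement of the $\varphi_i$, and let $\omega_0\le\omega_1\le\cdots$ be the eigenvalues of $\En$ restricted to $\mathcal N$. On the span of the $\varphi_i$ we have $\En\le256q\|\cdot\|^2$. The triangle inequality for $\sqrt{\En}$, Cauchy--Schwarz, and min--max give $\lambda_{a+j}\le256q+\omega_j$.

Put $\mathcal Q:=\En+q\|\cdot\|^2$. Let $\Gamma$ be the inverse of $\mathcal Q$ on $\mathcal N$, extended by zero on $\mathcal N^\perp$. Then $g(x)^2\le\Gamma_{xx}\mathcal Q(g)$ for $g\in\mathcal N$, and
\[
\tr\Gamma=\sum_j\frac1{\omega_j+q}\le\sum_j\min\Bigl\{\frac1q,\frac{256}{\lambda_{a+j}}\Bigr\}\le256Z .
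\]
Since $\|\varphi_i\|=1$, we can choose $x_i\in\supp\varphi_i$ with
\[
\frac{\Gamma_{x_ix_i}}{\varphi_i(x_i)^2}\le\sum_{x\in\supp\varphi_i}\Gamma_{xx}.
\]
Let $f$ vanish on $X:=\{x_1,\dots,x_a\}$, and let $g$ be its orthogonal projection onto $\mathcal N$. Then $\mathcal Q(f-g)\le257q\|f\|^2$, so $\mathcal Q(g)\lesssim\mathcal Q(f)$. Evaluating $f-g$ at the points $x_i$ shows that $f=g-\sum_ig(x_i)\varphi_i/\varphi_i(x_i)$. At each $x$, at most one term of this sum is nonzero. Therefore
\[
f(x)^2\lesssim\Bigl(\Gamma_{xx}+\sum_i\varphi_i(x)^2\frac{\Gamma_{x_ix_i}}{\varphi_i(x_i)^2}\Bigr)\mathcal Q(f).
\]
Taking the supremum over $f$ and summing over $x$ gives $\tr(L[V\setminus X]+q)^{-1}\lesssim Z$.

By Lemma~\ref{lem:barrier}, adding $O(qZ)$ vertices to $X$ gives a set $H$ with $L[V\setminus H]\succeq q$. In particular, $H\ne\emptyset$. Finally, $T_H\le2\tr(L[V\setminus H]+q)^{-1}\le2\tr(L[V\setminus X]+q)^{-1}\lesssim Z$.
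\end{proof}

\subsection{Detaching heavy anchors from a fastest design}
\label{app:detach}

This subsection uses the setting of Theorem~\ref{thm:relocate}. Rescale $w$ and all conductances so that $\tau^\star=1$. Fix a fastest design $F^\star$ with exactly $k$ chords, and write $\En_\star:=\En_{F^\star}$. Thus $\Var(g)\le\En_\star(g)$ for all $g$. \emph{The constants implicit in $\lesssim$ do not depend on $K$.} We will absorb terms with a factor $1/K$ a fixed number of times, and $K>72$ is chosen large enough for all these steps.

For $v\in A_0$ we have $\kappa_v<m_v/K$. If $\varphi=\sum_{v\in A_0}z_v\zeta_v$ with $z_v\in\mathbb R$ and $\zeta_v\in\{\psi_v,\chi_v,\widetilde\chi_v\}$, then $\|\zeta_v\|^2\ge m_v$ gives
\begin{equation}\label{eq:slow}
\En(\varphi)\le\frac{72}K\|\varphi\|^2 .
\end{equation}
Writing $\zeta_vg=\zeta_v\cdot(g-g(v))+g(v)\zeta_v$ and using Lemma~\ref{lem:local}, we also get
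\begin{equation}\label{eq:cut}
\sum_{v\in A_0}\En(\zeta_vg)\lesssim\En(g)+\frac{\|g\|^2}K\qquad\text{for all }g .
\end{equation}

The next lemma frees one chord for almost every heavy anchor.

\begin{lemma}[Extension]\label{lem:extend}
Let $A_1\subseteq A_0$ and $b:=k-|A_1|$. There are a set $A\subseteq A_1$ with $|A_1\setminus A|\le2b+3$ and a multiset $F_0$ of at most $k-|A|$ chords such that:
\begin{enumerate}
\item[\textnormal{(i)}] the anchors $v\in A$ can be assigned distinct chords of $F^\star$, the chord of $v$ having an end in $I_v$;
\item[\textnormal{(ii)}] for every $f$ there is a function $g$, equal to $f$ outside $\bigcup_{v\in A}B_v$, with
\begin{equation}\label{eq:extend}
\En_\star(g)\lesssim\En_{F_0}(f)+\frac{\|g-f\|^2}K .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $F^\star$ as a multigraph on $A_1\cup\{\ast\}$. An end in $I_v$ with $v\in A_1$ is placed at the node $v$, and every other end is placed at $\ast$. Loops count twice toward degrees.

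\emph{Peeling.} While some node of $A_1$ has degree one, delete it together with its chord. Call the deleted nodes and chords \emph{peeled}, and the others \emph{surviving}. We claim:
\begin{quote}
(P) To any function one can add a combination of the $\psi_v$, $v$ peeled, so that the two ends of each peeled chord get equal values. The values at the ends of surviving chords do not change.
\end{quote}
Indeed, treat the peeled nodes in reverse order. The function $\psi_v$ is positive at one end of the chord of $v$ and zero at the other, so a multiple of it equalizes that chord. It vanishes at both ends of every chord that survived or was peeled later.

At most one surviving node of $A_1$ has degree zero. If $v$ and $v'$ were two such nodes, we could apply (P) to $\psi_v$ and $\psi_{v'}$. The results span a two-dimensional space on which $\En_\star=\En\le(72/K)\|\cdot\|^2$, by \eqref{eq:slow}. This contradicts $\lambda_1(L_{F^\star})=1$.

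\emph{Counting.} In the surviving multigraph,
\[
\deg(\ast)+\sum_{v\ne\ast}(\deg v-2)=2b .
\]
Hence $\deg(\ast)+|\{v\ne\ast:\deg v\ge3\}|\le2b+2$. Call a surviving node $v\in A_1$ a \emph{transit node} if it has degree two and $B_v\setminus I_v$ contains no end of a surviving chord. An end in $B_v\setminus I_v$ counts toward $\deg(\ast)$, so at most $2b+3$ surviving nodes of $A_1$ are not transit nodes. Let $A$ consist of the peeled nodes and the transit nodes.

\emph{Bypassing.} Pair the two chord ends at each transit node. This splits the surviving chords into open and closed trails, which we orient. A closed trail has as many chords as transit nodes, and an open trail has one more. So there are $k-|A|$ open trails. For (i), give each peeled node its own chord and each transit node the chord entering it.

The first and last ends $x,x'\in V$ of an open trail lie outside $B_v$ for every transit node $v$. Let $F_0$ contain the chord $\{x,x'\}$ for each open trail with $x\ne x'$. Given $f$, put $y_v:=f(x)$ for the transit nodes of an open trail starting at $x$, and $y_v:=0$ on closed trails. Let $g$ be the result of applying (P) to
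\[
f+\sum_{v\text{ transit}}\chi_v\cdot(y_v-f).
\]
Since $\chi_v=1$ on $I_v$, the function $g$ has equal values at the two ends of every chord of $F^\star$, except the last chord of each open trail. Across that chord the difference is $f(x)-f(x')$. Therefore
\[
\En_\star(g)-\En(g)=\En_{F_0}(f)-\En(f).
\]
Also $g-f=\varphi-\xi$, where $\xi:=\sum_{v\text{ transit}}\chi_v\cdot(f-f(v))$ and $\varphi$ has the form in \eqref{eq:slow}. Lemma~\ref{lem:local} gives $\En(\xi)+\|\xi\|^2\lesssim\En(f)$. Thus $\En(g)\lesssim\En(f)+\|\varphi\|^2/K\lesssim\En(f)+\|g-f\|^2/K$, which proves \eqref{eq:extend}.
\end{proof}

The augmented graph $G+F^\star$ may have large treewidth. Nevertheless, a few vertices suffice to ground it.

\begin{lemma}[A small grounded set]\label{lem:small}
There is a nonempty set $W$ with $|W|\lesssim p+t$ such that $\|g\|^2\lesssim\En_\star(g)$ for all $g$ vanishing on $W$.
\end{lemma}

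\begin{proof}
\emph{Step 1: grounding the complement of the clusters.}
Apply Lemma~\ref{lem:extend} to $A_0$, and call the resulting set $A'$. Then $|H\setminus A'|\lesssim p$ and $k-|A'|\lesssim p$. Form a multigraph on $A'$ with an edge $uv$ for every chord of $F^\star$ between $B_u$ and $B_v$, $u\neq v$. Give the node $v$ weight $|B_v|$. By Lemma~\ref{lem:extend}(i), a component with $j$ nodes has at most $k-(|A'|-j)$ edges, because the chords assigned to the other nodes are not among its edges.

At most one component has weight above $n/2$. In that component, choose a spanning tree. Delete one endpoint of each of the at most $k-|A'|+1$ other edges, and a weighted centroid of the tree. The remaining nodes of $A'$ form a set $A_2$ with $|H\setminus A_2|\lesssim p$ and $k-|A_2|\lesssim p$. Every component $\mathcal K$ of the multigraph induced on $A_2$ has weight at most $n/2$.

Let $g$ vanish on $V_0:=V\setminus\bigcup_{v\in A_2}B_v$. Then $g\one_{B_v}=\widetilde\chi_vg$ for $v\in A_2$. Put $g_{\mathcal K}:=\sum_{v\in\mathcal K}\widetilde\chi_vg$. This function is supported on at most $n/2$ vertices, so $\|g_{\mathcal K}\|^2\le2\Var(g_{\mathcal K})\le2\En_\star(g_{\mathcal K})$. No chord meets the supports of two different functions $g_{\mathcal K}$, so their chord energies add up to that of $g$. Summing over $\mathcal K$ and using \eqref{eq:cut} gives $\|g\|^2\lesssim\En_\star(g)+\|g\|^2/K$. Hence $\|g\|^2\lesssim\En_\star(g)$ for all $g$ vanishing on $V_0$. In particular, $V_0\ne\emptyset$.

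\emph{Step 2: a measure outside the clusters.}
Let $\nu$ be the equilibrium measure of $V_0$ for $\En_\star$ with $q=1$. By Step~1 and Lemma~\ref{lem:basic}(iii),
\begin{equation}\label{eq:nu}
n\lesssim\nu(V),\qquad \nu[g]\le\En_\star(g)+\|g\|^2\quad\text{for all }g .
\end{equation}
If $\bar g$ is the arithmetic mean of $g$, then $\nu[g-\bar g]\le2\En_\star(g)$. For any set $Z$ it follows that $\bar g^2\nu(Z)\le4\En_\star(g)+2\nu[g\one_Z]$. Since $\|g\|^2=\Var(g)+n\bar g^2$, we obtain, for all $g$,
\begin{equation}\label{eq:half}
\|g\|^2\lesssim\En_\star(g)+\nu[g\one_Z]\qquad\text{whenever }\nu(Z)\ge\nu(V)/2 .
\end{equation}

\emph{Step 3: the separator.}
Let $X$ be a balanced separator of $G$ for the weights $\nu$, with $|X|\le t+1$. Apply Lemma~\ref{lem:extend} to $A_2$, obtaining $F_0$ with $|F_0|\lesssim p$. Let $W$ consist of $X$, the set $H\setminus A_2$, and the ends of the chords of $F_0$. Then $|W|\lesssim p+t$.

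Let $g$ vanish on $W$, and put $f:=(1-\sum_{v\in A_2}\psi_v)g$. Then $f$ vanishes on $H\cup W$ and equals $g$ on $V_0$. By \eqref{eq:cut}, $\En(f)\lesssim\En(g)+\|g\|^2/K$. For each component $D$ of $G-X$, let $f_D:=f\one_D$. Since $f$ vanishes on $X$, on the ends of $F_0$, and on $H$, respectively,
\[
\sum_D\En(f_D)=\En(f),\qquad \En_{F_0}(f_D)=\En(f_D),\qquad \|f_D\|^2\le\En(f_D).
\]
Let $g_D$ be the function that Lemma~\ref{lem:extend}(ii) associates with $f_D$. It equals $f_D$ on $V_0$, which supports $\nu$. Thus \eqref{eq:half} with $Z=V\setminus D$, followed by \eqref{eq:extend}, gives
\[
\|g_D\|^2\lesssim\En_\star(g_D)\lesssim\En(f_D)+\frac{\|g_D\|^2}K .
\]
After absorbing the last term, \eqref{eq:nu} yields $\nu[f_D]=\nu[g_D]\lesssim\En(f_D)$. Summing over $D$,
\[
\nu[g]=\nu[f]\lesssim\En(g)+\frac{\|g\|^2}K .
\]
Now \eqref{eq:half} with $Z=V$ and one more absorption give $\|g\|^2\lesssim\En_\star(g)$. This forces $W\neq\emptyset$.
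\end{proof}

\subsection{Grounding at every scale}

\begin{lemma}\label{lem:twground}
For every integer $1\le p\le n-1$ there is a set $S$ with $|S|=p$ and $\tau_S\lesssim t^6/\lambda_p$.
\end{lemma}

\begin{proof}
We first adapt the usual packing--covering argument on tree decompositions (compare~\cite{RS5}). We claim that for every $\Omega\subseteq V$ and $z>0$ there are, for some $b\ge0$,
\begin{itemize}[leftmargin=1.5em]
\item $b$ unit vectors of energy below $z$, with disjoint supports in $\Omega$, and
\item a set $P\subseteq\Omega$ with $|P|\le(t+1)b$ and $L[\Omega\setminus P]\succeq z$.
\end{itemize}
If $L[\Omega]\succeq z$, take $b=0$. Otherwise, root a tree decomposition of $G[\Omega]$ of width at most $t$. Choose a deepest node such that the union $U$ of the bags in its subtree satisfies $L[U]\not\succeq z$, and let $X$ be its bag. The set $U\setminus X$ splits into mutually nonadjacent parts belonging to the children, so $L[U\setminus X]\succeq z$. No edge joins $U\setminus X$ to $\Omega\setminus U$. Record a lowest eigenvector of $L[U]$, put $X$ into $P$, and apply induction to $\Omega\setminus U$. This proves the claim.

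Now apply Lemma~\ref{lem:extract} with $\theta:=1/(4(t+1)^2)$ and $q:=\theta\lambda_p/5$. In the resulting set $\Omega$, let the claim produce $(b,P)$ for $z=q$ and $(b',P')$ for $z=q/6$. The $a$ extracted functions and the $b$ recorded ones span a space on which $\En\le(4q/\theta)\|\cdot\|^2$. Since $4q/\theta<\lambda_p$, we have $a+b\le p$.

For $\Omega'\subseteq\Omega$, put $R':=(L[\Omega']+q)^{-1}$ and $\Phi(\Omega'):=q\tr R'$. Deleting $v$ from $\Omega'$ lowers $\Phi$ by $qR'_{vv}\|u'\|^2$, where $u':=R'e_v/R'_{vv}$. By the maximum principle, both $R'_{vv}$ and $u'$ are nondecreasing in $\Omega'$. So each deletion lowers $\Phi$ by at most $\theta$, by Lemma~\ref{lem:extract}(ii). Hence
\[
\Phi(\Omega)-\Phi(\Omega\setminus P)\le\theta(t+1)b .
\]
On the other hand, $L[\Omega]$ has at least $b'$ eigenvalues below $q/3$, each contributing more than $3/4$ to $\Phi(\Omega)$. Each eigenvalue of $L[\Omega\setminus P]$ contributes at most $1/2$ to $\Phi(\Omega\setminus P)$. Comparing the two sums term by term, using Cauchy interlacing, shows that their difference is at least $b'/4$.

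Thus $|P'|\le(t+1)b'\le b$, and $|A\cup P'|\le p$. Lemma~\ref{lem:extract}(iii) gives $\tau_{A\cup P'}\lesssim1/(\theta^3\lambda_p)\lesssim t^6/\lambda_p$. Enlarge $A\cup P'$ arbitrarily to size $p$.
\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Suppose that $\tau_H,\tau_{S'}\le\sigma$ and $|H|=|S'|+r$ with $r\ge0$. There is a set $S$ with $|S|=|S'|$, $|H\setminus S|\le2r$, and $\tau_S\le C_2\sigma$, where $C_2>1$ is an absolute constant.
\end{lemma}

\begin{proof}
For $r=0$ take $S=H$. Otherwise let $A:=\{v\in H:m_v>36\sigma\kappa_v\}$. If $|H\setminus A|\ge2r$, use Lemma~\ref{lem:light}. Suppose instead that $|H\setminus A|<2r$. For $v\in A$ we have $\|\psi_v\|^2>\sigma\En(\psi_v)$, so $I_v$ meets $S'$. Hence
\[
S:=A\cup\Bigl(S'\setminus\bigcup_{v\in A}I_v\Bigr)
\]
satisfies $|S|\le|S'|$ and $|H\setminus S|<2r$. Let $f$ vanish on $S$. By Lemma~\ref{lem:local}, $\xi:=\sum_{v\in A}\chi_vf$ satisfies $\En(\xi)\lesssim\En(f)$ and $\|\xi\|^2\lesssim\sigma\En(f)$. The function $f-\xi$ vanishes on $S'$, so $\|f-\xi\|^2\lesssim\sigma\En(f)$. Thus $\tau_S\lesssim\sigma$. Enlarge $S$ to size $|S'|$.
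\end{proof}

\section{Proofs of main-text statements}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:hub}}
\begin{proof}
Let $u$ and $\nu$ be the equilibrium potential and measure of $S$ for $q=1/\sigma$. Choose $o\in S$, and join it to every other $s\in S$ by $1+\lfloor\nu(s)/w\rfloor$ chords. The bound on $|F|$ follows from $\nu(V)\le n/\sigma$. If $f(o)=0$, then \eqref{eq:ground} gives
\[
\En(uf)+q\|uf\|^2\le\En(f)+\nu[f]\le\En_F(f).
\]
The function $(1-u)f$ vanishes on $S$ and has energy at most $4\En_F(f)$. Hence $\|f\|\le3\sqrt{\sigma\En_F(f)}$. Every function has a translate that vanishes at $o$, so $\tau(F)\le9\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trace}}
\begin{proof}
Let $f$ vanish on $Y$, and write $f=f_0+\sum_{v\in H}f(v)h_v$. Then $f_0$ vanishes on $H$ and $\En(f_0)\le\En(f)$. For every $v\in H$ we have $wf(v)^2\le\En_F(f)-\En(f)$. Hence
\[
|f(x)|\le\sqrt{R(x,H)\En(f)}+\sqrt{\bigl(\En_F(f)-\En(f)\bigr)/w},
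\]
and so $f(x)^2\le\bigl(R(x,H)+1/w\bigr)\En_F(f)$. It follows that $\tr L_F[V\setminus Y]^{-1}\le T_H+n/w$. By Cauchy interlacing, this trace is at least $\sum_{j\ge|Y|}1/\lambda_j(L_F)$. Each of the other $|Y|-1$ terms of $T(F)$ is at most $\tau(F)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anchor}}
\begin{proof}
Apply Lemma~\ref{lem:packing} with $q:=10C_1/\tau^\star$, so that $\tau_S\le\tau^\star/10$. Lemma~\ref{lem:hub} turns $S$ into a multiset $F$ with $\tau(F)<\tau^\star$. By the definition of $\tau^\star$, this multiset has more than $k$ chords. Therefore $|S|\ge k+1-10n/(w\tau^\star)$, and
\[
k+1-C\mu\le2|S|-N\le a\le N\le k+C\mu .
\]
Lemma~\ref{lem:centers} now applies with $Z\lesssim\mu\tau^\star$ and gives the required set $H$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:light}}
\begin{proof}
We find a strongly diagonally dominant block of a Schur complement, a device familiar from Laplacian solvers~\cite{KLPSS}. Let $Z_{uv}:=h_u^\top Lh_v=(Lh_v)(u)$ for $u,v\in H$. This matrix has nonpositive off-diagonal entries, zero row sums, and diagonal entries $\kappa_v$.

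Split the anchors satisfying $m_v\le K\sigma\kappa_v$ into two parts, maximizing the sum of $|Z_{uv}|$ across the split. Each such $v$ then has weight at most $\kappa_v/2$ to the rest of its own part. Let $J$ consist of $r$ anchors from the larger part. If $f$ vanishes on $H\setminus J$, then
\[
\En(f)\ge\sum_{u,v\in J}Z_{uv}f(u)f(v)\ge\frac12\sum_{v\in J}\kappa_vf(v)^2 .
\]
Thus $\varphi:=\sum_{v\in J}f(v)\psi_v$ satisfies $\|\varphi\|^2\le2K\sigma\En(f)$ and $\En(\varphi)\le144\En(f)$. Since $f-\varphi$ vanishes on $H$, we get $\|f\|\le(\sqrt{2K}+13)\sqrt{\sigma\En(f)}\le15\sqrt{K\sigma\En(f)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relocate}}
\begin{proof}
We use the conventions of Appendix~\ref{app:detach}. Take $W$ from Lemma~\ref{lem:small}, and let $\nu$ now be the equilibrium measure of $W$ for $\En_\star$ with $q=1$. By Lemma~\ref{lem:basic}(iii), $C_3\nu(W)\ge n\ge\sum_vm_v$ for an absolute constant $C_3$.

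Starting from the origin of a line, lay out consecutive intervals of lengths $m_v$, $v\in A_0$. Do the same with intervals of lengths $C_3\nu(x)$, $x\in W$. Put $\rho(v):=x$ if the interval of $v$ lies inside that of $x$. This defines $\rho(v)$ for all but at most $|W|$ anchors of $A_0$, and
\begin{equation}\label{eq:load}
\sum_{v:\,\rho(v)=x}m_v\le C_3\nu(x)\qquad(x\in W).
\end{equation}
Let $A_1$ consist of the anchors for which $\rho(v)$ is defined and $B_v\cap W=\emptyset$. Then $|A_0\setminus A_1|\le2|W|$. Apply Lemma~\ref{lem:extend} to $A_1$, obtaining $A$ and $F_0$. Let $F$ consist of $F_0$ and the chords $\{v,\rho(v)\}$ for $v\in A$. Then $|F|\le k$. Moreover, $F$ ties $H$ to $Y:=W\cup(H\setminus A)$, and $|Y|\lesssim p+t$.

It remains to bound $\tau(F)$. Given $f$, take $g$ from Lemma~\ref{lem:extend}(ii). Subtracting one constant from both functions does not affect \eqref{eq:extend}, so we may assume that $g$ has mean zero. Then $\|g\|^2\le\En_\star(g)$. The difference $\varphi:=g-f$ vanishes on $W$ and on $H\setminus A$. Thus $\varphi-\sum_{v\in A}\varphi(v)\psi_v$ vanishes on $H$. Using $\tau_H\le1$ and \eqref{eq:slow},
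\[
\|\varphi\|^2\lesssim\En(\varphi)+\sum_{v\in A}m_v\varphi(v)^2 .
\]
Since $f=g$ on $W$, we have $\varphi(v)=g(v)-g(\rho(v))+\bigl(f(\rho(v))-f(v)\bigr)$. We bound the three contributions separately:
\begin{align*}
\sum_{v\in A}m_vg(v)^2&\lesssim\En_\star(g) &&\text{by \eqref{eq:mass}},\\
\sum_{v\in A}m_vg(\rho(v))^2&\le C_3\nu[g]\lesssim\En_\star(g) &&\text{by \eqref{eq:load} and Lemma~\ref{lem:basic}(iii)},\\
\sum_{v\in A}m_v\bigl(f(\rho(v))-f(v)\bigr)^2&\le\En_F(f) &&\text{because }m_v\le w .
\end{align*}
Together with $\En(\varphi)\le2\En(f)+2\En(g)$ and \eqref{eq:extend}, these give
\[
\|\varphi\|^2\lesssim\En_F(f)+\En_\star(g)\lesssim\En_F(f)+\frac{\|\varphi\|^2}K .
\]
After absorption, $\|\varphi\|^2+\En_\star(g)\lesssim\En_F(f)$. Hence $\Var(f)\le2\|g\|^2+2\|\varphi\|^2\lesssim\En_F(f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:star}}
\begin{proof}
Let $\sigma(p):=\min_{|S|=p}\tau_S$. This sequence is nonincreasing, and it vanishes only at $p=n$. Put $\sigma_i:=C_2^{-i}\sigma(k+1)$, and let $p_i$ be the least $p\ge k+1$ with $\sigma(p)\le\sigma_i$. Then $p_0=k+1$, and $p_i=n$ for large $i$.

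We construct sets $S_i$ with $|S_i|=p_i$ and $\tau_{S_i}\le C_2\sigma_i$ by downward induction, taking $S_i=V$ for large $i$. Since $\tau_{S_{i+1}}\le\sigma_i$, Lemma~\ref{lem:exchange} applies to $S_{i+1}$ and a set attaining $\sigma(p_i)$. It gives $S_i$ with $|S_{i+1}\setminus S_i|\le2(p_{i+1}-p_i)$. Summing,
\[
|S_i\setminus S_0|\le2(p_i-k-1).
\]
Let $F$ be a star on $S_0$ with any center $o\in S_0$.

Fix $j$, and put $p:=k+\lceil j/2\rceil\le n-1$. Take the largest $i$ with $\sigma_i\ge\sigma(p)$. Then $p_i\le p$, so $|S_i\setminus S_0|\le j-1$. Also, by Lemma~\ref{lem:twground}, $\tau_{S_i}\le C_2^2\sigma(p)\lesssim t^6/\lambda_p$. The functions $f$ that vanish at $o$ and on $S_i\setminus S_0$ form a space of codimension at most $j$. For such $f$, put $f':=f\one_{S_0}$. Then $w\|f'\|^2\le\En_F(f)$. Since $\lambda_{n-1}\le2d_{\max}\le4w$, we also have $\En(f')\le4\En_F(f)$ and $1/w\le4/\lambda_p$. The function $f-f'$ vanishes on $S_i$, so
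\[
\|f\|^2\lesssim\Bigl(\tau_{S_i}+\frac1w\Bigr)\En_F(f)\lesssim\frac{t^6}{\lambda_p}\En_F(f).
\]
The min--max principle gives \eqref{eq:star}.

By \eqref{eq:interlace}, $1/\lambda_j(L_F)\lesssim t^6/\lambda_{\lceil j/2\rceil}(L_{F'})$ for every design $F'$. Split the spectral decomposition of $L_F^\dagger$ into odd and even $j$. The singular values of each part are dominated by those of $Ct^6L_{F'}^\dagger$, which proves the norm bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Rescale so that $\tau^\star=1$. Take $H$ from Theorem~\ref{thm:anchor} and $K$ from Theorem~\ref{thm:relocate}. Put $r:=\lceil(|H|-k)_++n/w\rceil$, so that $1\le r\lesssim\mu$.

Suppose first that at least $2r$ anchors satisfy $m_v\le K\kappa_v$. Take $J$ from Lemma~\ref{lem:light}, and apply Lemma~\ref{lem:hub} to $H\setminus J$ with $\sigma=225K$. This uses at most $|H|-r+n/w\le k$ chords. The resulting design has $\tau(F)\lesssim1$, and it ties $H$ to the set $Y$ consisting of $J$ and the hub.

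Suppose instead that fewer than $2r$ anchors satisfy this inequality. At most $n/w$ anchors have $m_v>w$, so $|H\setminus A_0|\lesssim\mu$. Since $|H|\ge k-C\mu$, the parameter $p$ of Theorem~\ref{thm:relocate} satisfies $p\lesssim\mu$. Take $F$ and $Y$ from that theorem.

In both cases $\tau(F)\lesssim1$ and $|Y|\lesssim\mu+t$. Lemma~\ref{lem:trace} gives $T(F)\lesssim\mu+t\lesssim\Sigma+n/w+t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
\begin{proof}
(i) Put $\ell:=\max\{n,k\}$. Since $\bar d\le2w$, every design has $\tr L_F\le4w\ell$. Hence
\[
\tau^\star\ge\frac{n-1}{4w\ell},\qquad T^\star\ge\frac{(n-1)^2}{4w\ell}.
\]
If $k>n$, take $\lfloor k/(n-1)\rfloor$ copies of a spanning star. This design has $\tau(F)\le2(n-1)/(wk)$ and $T(F)\le(n-1)\tau(F)$, so it is $(8,8)$-optimal. We may therefore assume $k\le n$, and then $n/w\le16T^\star$.

If a design attaining $T^\star$ has $\tau\le\alpha\tau^\star$, we are done. Otherwise $\tau^\star<T^\star/\alpha$, by \eqref{eq:tail}. If $k\le t$, then \eqref{eq:tail} shows that a fastest design has $T\le(1+k/\alpha)T^\star$. If $t<k$, the design of Theorem~\ref{thm:main} has $\tau\le C_0\tau^\star$ and $T\le C_0(17+t/\alpha)T^\star$. For $C$ large enough, the design is $(\alpha,\beta)$-optimal in either case.

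(ii) Apply Proposition~\ref{prop:gadget} to the complete graph on $N:=\min\{t,k\}+1$ vertices, with $M:=\lceil9\beta\rceil\le10\beta$. Here $\Lambda=N$ and $N\gamma=\tr Q=(N-1)/N$. Every design therefore has $\tau(F)/\tau^\star>(N-1)/(130\beta)\ge\alpha$ or $T(F)/T^\star>M/9\ge\beta$.

The statement about the price follows by taking $\alpha=\beta$ and noting that the price is always at least one.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minor}}
\begin{proof}
Bounded treewidth gives bounded price by Theorem~\ref{thm:law}. Robertson and Seymour~\cite{RS5} proved that the graphs excluding a fixed planar minor have bounded treewidth. A minor-closed class of unbounded treewidth therefore contains every planar graph, and it suffices to construct the planar instances.

Let $X$ be the $\ell\times\ell$ grid with $\ell$ large, so that $N=\ell^2$. Its Laplacian eigenvalues are
\[
4\sin^2\frac{\pi i}{2\ell}+4\sin^2\frac{\pi j}{2\ell}\ge\frac{4(i^2+j^2)}N,\qquad 0\le i,j<\ell .
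\]
Hence $N\Lambda\ge4$ and $\tr Q\lesssim N\log\ell$. For a vertex $x$, the function $f(y):=\log\bigl(\ell/(1+\|y-x\|_\infty)\bigr)$ has $f(x)=\log\ell$, mean $\bar f=O(1)$, and energy $O(\log\ell)$. Since $(f(x)-\bar f)^2$ is at most $Q_{xx}$ times this energy, $\gamma\ge c\log\ell$. Proposition~\ref{prop:gadget} with $k=N$ and $M=\lceil\sqrt{\log\ell}\,\rceil$ gives price at least a constant times $\sqrt{\log\ell}$, and $n=\ell^4(1+M)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gadget}}
\begin{proof}
The weighted degrees are at most $\max\{2w,\,w+N+k\varepsilon\}$, which gives the first claim. There are finitely many designs. It therefore suffices to prove non-strict versions of the two inequalities, with $12$ and $8$ in place of $13$ and $9$, in the limit $\varepsilon\to0$ followed by $w\to\infty$.

For $\varepsilon=0$ the graph has $k+1$ components. A design that fails to connect them has $\tau,T\to\infty$. A design that connects them creates no new cycle, so the augmented graph is $X$ with a tree of conductance-$w$ edges rooted at each vertex $x$. Let $\nu(x)\ge k$ be the number of vertices of that tree, so that $\sum_x\nu(x)=n$. In the limit $w\to\infty$,
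\[
T=\frac1{2n}\sum_{x,y}\nu(x)\nu(y)R_X(x,y),
\qquad
\tau=\max_f\frac{\min_z\nu[f-z]}{\En_X(f)},
\]
where $R_X$ and $\En_X$ are the effective resistance and the energy in $X$.

Spreading the outer paths evenly puts at most $\lceil k/N\rceil\le2k/N$ of them at each vertex. Then $\nu\le3kM$, so $\tau^\star\le3kM/\Lambda$. Alternatively, attach them all to a vertex $x_0$ with $Q_{x_0x_0}=\gamma$. The triangle inequality for $R_X$ gives
\[
T^\star\le k\sum_yR_X(x_0,y)=k(N\gamma+\tr Q)\le2k\tr Q .
\]

Now consider any connecting design. If $T>n\gamma/4$, then $T/T^\star\ge MN\gamma/(8\tr Q)$. Otherwise some $x$ satisfies $\sum_y\nu(y)R_X(x,y)\le2T\le n\gamma/2$. Let $f:=Qe_x$. Then $\sum_yf(y)=0$ and $\En_X(f)=f(x)\ge\gamma$. The maximum principle gives $Q_{yy}\ge Q_{xy}$, and hence $f(x)-f(y)\le R_X(x,y)$. So the $\nu$-mean $z$ of $f$ is at least $f(x)-\gamma/2\ge f(x)/2$. Therefore
\[
\nu[f-z]\ge k\sum_y\bigl(f(y)-z\bigr)^2\ge kNz^2\ge\frac{kNf(x)^2}4 .
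\]
This gives $\tau\ge kN\gamma/4$, and so $\tau/\tau^\star\ge N\gamma\Lambda/(12M)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weak}}
\begin{proof}
A path on $m$ vertices whose conductances tend to infinity acts as one node of mass $m$. Take such a node $o$ of large mass. Attach to it a node $o'$ of mass $k^2$ with conductance $s^2$, and $k$ single leaves with conductance $1/k$ each. As the mass of $o$ tends to infinity, the positive eigenvalues converge to those of the network grounded at $o$. There are finitely many designs on these $k+2$ nodes, so it suffices to show that the grounded network has price at least $s/2$.

Placing all chords between $o$ and $o'$ gives $\tau^\star\le k$. Joining every leaf to $o$ gives $T^\star\le(s+1)k$. For an arbitrary design, let $x$ be the number of components of the chord graph that contain neither $o$ nor $o'$. Their indicators are eigenfunctions with eigenvalue $1/k$, so $T\ge xk$. If $x\ge s^2$, then $T/T^\star\ge s/2$.

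Suppose that $x<s^2$. With $o$ and $o'$ identified, the chord graph has $k+1$ nodes, $x+1$ components, and at most $k$ edges. Deleting at most $x$ chords makes it a forest, and so separates $o'$ from $o$ in the original chord graph. The indicator of the resulting component of $o'$ has mass at least $k^2$ and energy at most $s^2+x+1\le2s^2$. Hence $\tau\ge sk/2$, and $\tau/\tau^\star\ge s/2$.
\end{proof}

\end{document}
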